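# On the Possible Rates of Convergence for Linear Functionals in Nonparametric Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ copies of $Y=X+\varepsilon$ be observed, where the law of $\varepsilon$ is known and the density of $X$ lies in a Hölder class of smoothness $s$ on the line. Let $T$ be any linear functional that is bounded on this class. Say that the error has order $\beta$ if its characteristic function has no zeros, has modulus of exact order $|t|^{-\beta}$, and has derivative $O(|t|^{-\beta-1})$. We prove that if the minimax rate for $T$ without error is $n^{-r}$ with $r<1/2$, then under an error of order $\beta$ no estimator converges faster than $n^{-r(2s+1)/(2s+2\beta+1)}$. Thus no such functional loses a smaller share of its exponent than the density at a point.

We also find all the ways in which the optimal exponent $1/\rho(\beta)$ can depend on $\beta$. If the kernel bias of $T$ has polynomial order $\tau\in(0,\infty)$, then $\rho\ge2$ is convex with asymptotic slope $2/\tau$, the ratio $\rho(\beta)/(2s+2\beta+1)$ is nondecreasing once $\rho>2$, and $\rho(\beta)\ge\max(\beta,2\beta-1)/\tau$. Every function with these properties arises from some linear functional.

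*KEY WORDS:* Deconvolution; Linear functionals; Minimax lower bounds; Modulus of continuity; Difficulty function; Smoothness of error.

**Abbreviated title**: Possible rates of deconvolution

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ and $\varepsilon$ are independent and $\varepsilon$ has a known law $\nu$ with characteristic function $\phi$. The density of $X$ is only known to belong to

$$\mathcal C=\{f \text{ a density on }\mathbb R:\ [f]\le B,\ f\le B'\},\qquad [f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}. \tag{1.2}$$

Here $m\ge0$ is an integer, $0<\alpha\le1$, $B,B'>0$, and we put $s=m+\alpha$.

By a *linear functional* we mean a real linear map $T$ on the span of $\mathcal C$ that is bounded and not constant on $\mathcal C$. An unbounded one has infinite minimax risk, so nothing is lost. Write

$$R_\nu(n)=\inf_{\hat T}\sup_{f\in\mathcal C}\big(E_f(\hat T-T(f))^2\big)^{1/2},$$

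and write $R_0(n)$ for the same quantity when $\varepsilon=0$.

Carroll and Hall (1988) and Fan (1988) found the order of $R_\nu(n)$ for the density at a point. If $\phi$ decays like $|t|^{-\beta}$, Fan's rate for $f^{(l)}(x_0)$ is $n^{-(s-l)/(2s+2\beta+1)}$. For these functionals, $n$ contaminated observations are therefore worth

$$n^{(2s+1)/(2s+2\beta+1)} \tag{1.3}$$

clean ones. In Section 4 of his report, Fan proposed to split any such problem into the difficulty of estimating $T$ without error and a "difficulty of deconvolution" $D_T$, which plays the role of the conversion (1.3). He observed, by comparing the density with the mean, that $D_T$ cannot be free of $T$. This leaves open how $D_T$ can depend on $T$, and that is our subject.

Later work on general functionals is of two kinds. Donoho and Liu (1991) and Polyanskiy and Wu (2021) reduce the risk to a modulus of continuity, which still has to be evaluated for each functional and each error. Explicit rates have been obtained under structural assumptions on $T$. Donoho and Low (1992) use homogeneity under dilations, and Goldenshluger and Pereverzev (2000) use Hilbert scales, both in white noise. In the model (1.1), Butucea and Comte (2009) give upper bounds in terms of the Fourier transform of $T$. The closest work is Pensky (2017). She obtains lower bounds over Sobolev balls when that transform has a prescribed decay and a regular argument, and extends them through inversion formulas.

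We assume nothing about the form of $T$. We first show that (1.3) is the most favorable conversion for every linear functional with an error-free rate $n^{-r}$, $r<1/2$. We then determine which functions of $\beta$ can occur as the rate exponent of a linear functional. The answer shows how far the lower bound can be improved: the exponents satisfy two further constraints, and no others.

The proofs use the $\chi^2$ modulus, as Fan's do. For an arbitrary $T$, however, we cannot write down a least favorable pair, and it may be spread over many regions of low density, where $\chi^2$ distance is far from $L^2$ distance. We therefore decompose an unknown pair according to the size of the density underneath it.

Section 2 gives the conditions on the error and treats supersmooth errors. Section 3 contains the lower bounds and the examples that show them to be complete. Section 4 returns to Fan's questions, and Section 5 contains the proofs.

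## 2. Kernel bias and rate exponents

We use the following conditions, where $c$ and $C$ are positive constants.

A) $\phi(t)\neq0$ for all $t$, and $\phi$ is continuously differentiable for large $|t|$.

G) $c|t|^{-\beta}\le|\phi(t)|\le C|t|^{-\beta}$ and $|\phi'(t)|\le C|t|^{-\beta-1}$ for large $|t|$.

E) $|\phi(t)|\ge\exp(-C|t|^\gamma)$ and $|\phi(t)|+|\phi'(t)|\le\exp(-c|t|^\gamma)$ for large $|t|$.

The error has *order* $\beta\ge0$ if A) and G) hold. It is *supersmooth of order* $\gamma>0$ if A) and E) hold. The gamma law with shape $\beta$ has order $\beta$, the double exponential law has order 2, and $\varepsilon=0$ has order 0. The normal and Cauchy laws are supersmooth.

Fix a kernel $K$ whose Fourier transform $\hat K$ is real, even and smooth, equals 1 on $[-5,5]$, and vanishes outside $[-10,10]$. Put $K_\delta=\delta^{-1}K(\cdot/\delta)$. Throughout, $\delta$ and $w$ range over $1,\frac12,\frac14,\dots$. The deconvolution kernel estimator of $f$ has mean $f*K_\delta$, so we define the kernel bias of $T$ and its order by

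$$a(\delta)=\sup_{f\in\mathcal C}|T(f*K_\delta)-T(f)|,\qquad \tau=\sup\{\lambda\ge0:\ a(\delta)=O(\delta^\lambda)\}. \tag{2.1}$$

For example, $\tau=s-l$ for $f^{(l)}(x_0)$, and $\tau=s+1$ for the distribution function at a point. Under supersmooth errors only $\tau$ matters.

**Theorem 1**: For every linear functional and every supersmooth error of order $\gamma$,

$$\sup\{r\ge0:\ R_\nu(n)=O((\log n)^{-r})\}=\tau/\gamma .$$

For errors of order $\beta$ we study the exponent

$$\rho_\nu=\inf\{q>0:\ R_\nu(n)=O(n^{-1/q})\}\in[2,\infty]. \tag{2.2}$$

It is the power of $1/\eta$ that governs the sample size needed for accuracy $\eta$. Root-$n$ estimation gives $\rho_\nu=2$.

Finally, $T$ is called *local* if there is an $A$ such that $T(u)=0$ whenever $u$ vanishes on $[-A,A]$.

## 3. Lower bounds

Here is the heuristic reason for a bound that holds for all $T$. Let $h$ be a least favorable perturbation for $n$ clean observations. Smooth it with bandwidth $k^{-1/(2s+1)}$, where $k\le n$. The smooth part can be magnified by $\sqrt{n/k}$ without leaving the class, and it is then still hard to detect with $k$ clean observations. So it changes $T$ by at most about $\sqrt{k/n}\,R_0(k)$. The remainder has high frequency, and the error damps it by $k^{-\beta/(2s+1)}$. In the proof, the bandwidth has to vary from place to place.

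**Theorem 2**: Let $\nu$ have order $\beta>0$. There is a constant $C$, depending only on $\mathcal C$ and $\nu$, such that for every linear functional and all integers $1\le k\le n$,

$$R_0(n)\le C\sqrt{k/n}\;R_0(k)+C\,R_\nu\big(\lceil nk^{2\beta/(2s+1)}\rceil\big). \tag{3.1}$$

In particular, if $R_0(n)\asymp n^{-r}$ with $0\le r<1/2$, then for some $c>0$,

$$R_\nu(n)\ge c\,n^{-r\frac{2s+1}{2s+2\beta+1}}. \tag{3.2}$$

**Remark 1**: For $T(f)=f^{(l)}(x_0)$ the classical value is $r=(s-l)/(2s+1)$, and (3.2) is Fan's rate. So (3.2) is sharp up to the constant. The restriction $r<1/2$ is needed, since $E\cos X$ is root-$n$ estimable under every error satisfying A).

The next theorem compares all orders with one another.

**Theorem 3**: Let $T$ be a linear functional with $0<\tau<\infty$. Then $\rho_\nu$ has the same finite value $\rho(\beta)$ for all errors of order $\beta$, and the following hold.

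P1) $\rho$ is convex on $[0,\infty)$, $\rho\ge2$, and $\rho(\beta)/\beta\to2/\tau$ as $\beta\to\infty$.

P2) If $\beta<\beta'$ and $\rho(\beta)>2$, then
$$\rho(\beta')\ge\rho(\beta)\,\frac{2s+2\beta'+1}{2s+2\beta+1}.$$

P3) $\rho(\beta)\ge\max(\beta,\,2\beta-1)/\tau$ for all $\beta\ge0$.

If $T$ is local, P3) can be strengthened to

P3′) $\rho(\beta)\ge(2s+2\beta)/\tau$ for all $\beta\ge0$.

If instead $\tau=\infty$, then $\rho_\nu=2$ for errors of every order. If $\tau=0$, then $\rho_\nu=\infty$ for errors of every positive order.

There are no other constraints.

**Theorem 4**: Let $0<\tau<\infty$, and let $\rho:[0,\infty)\to[2,\infty)$ satisfy P1)–P3). Then there is a linear functional with bias order $\tau$ such that, for every $\beta\ge0$ and every error of order $\beta$,

$$R_\nu(n)=n^{-1/\rho(\beta)+o(1)}.$$

If $\rho$ satisfies P3′), the functional can be chosen local.

**Remark 2**: Letting $\beta'\to\infty$ in P2) shows that $\tau\le(2s+1)/\rho(0)$ whenever $\rho(0)>2$. By Theorem 1, the error-free exponent then also limits the logarithmic rate under supersmooth errors. For $f^{(l)}(x_0)$ this gives the exponent $(s-l)/\gamma$ of Fan's Theorem 5.

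Point evaluation gives equality in P2). At the opposite extreme is the mean rounding error.

**Theorem 5**: For $T(f)=E_f\operatorname{dist}(X,\mathbb Z)$ and every $s>0$, we have $\tau=1$ and $\rho(\beta)=\max(2,\,2\beta-1)$.

## 4. Discussion

Theorems 3 and 4 say how much of Fan's decomposition survives. Suppose that $\tau>0$ and $\rho(0)>2$. In terms of exponents, the difficulty of deconvolving $T$ is the ratio $\rho(\beta)/\rho(0)$. For local functionals,

$$1+\frac{\beta}{s+1/2}\ \le\ \frac{\rho(\beta)}{\rho(0)}\ \le\ 1+\frac\beta s. \tag{4.1}$$

The left inequality is P2). The right one follows from $\rho(\beta)\le\rho(0)+2\beta/\tau$, a consequence of P1), and from P3′) at $\beta=0$. So for these functionals the difficulty is free of $T$, except that $s+1/2$ may be lowered as far as $s$.

Theorem 4 applies to $\rho(\beta)=\rho(0)+2\beta/\tau$ whenever $0<\tau\rho(0)\le2s+1$, and it gives a local functional when $\tau\rho(0)\ge2s$. Hence every value in (4.1) occurs. For nonlocal functionals the left inequality remains true, but for $\beta>0$ the ratio can be arbitrarily large.

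In his Remark 7, Fan suggested that the rate for the distribution function might be $n^{-(s+1)/(2(s+\beta+1))}$. Faster estimators are now known; see Dattner, Goldenshluger and Juditsky (2011) and Dattner, Reiß and Trabs (2016). Theorem 3 gives a structural reason. The ratio $(s+\beta+1)/(2s+2\beta+1)$ is strictly decreasing, so by P2) no linear functional on $\mathcal C$ has the suggested rate at two different positive orders.

Theorems 1 and 3–5 concern exponents and do not detect factors of lower order. The nonlocal examples use the absence of a tail condition in (1.2).

Several devices in the proofs are borrowed. Lemma 5.2 is essentially the theorem of Donoho and Liu. The stopping-time arguments follow the Calderón–Zygmund and Whitney decompositions (Stein, 1970). Bandwidths that shrink with the level of the density appear in Patschkowski and Rohde (2016). Meyer wavelets were used for deconvolution by Pensky and Vidakovic (1999). Perturbations spread over long stretches of low density are used for global losses by Juditsky and Lambert-Lacroix (2004) and Lepski and Willer (2017).

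## 5. Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In Lemmas 5.1–5.4 and in the proof of (3.1), these do not depend on $T$. The *spectrum* of a function is the support of its Fourier transform. For a finite signed measure or integrable function $\mu$, let $\|\mu\|$ be its total variation and let $\bar\mu=|\mu|/\|\mu\|$.

With the convention $0/0=0$, the Cauchy–Schwarz inequality gives, for $b_i\ge0$ and $g\ge0$,

$$\frac{(\sum a_i)^2}{\sum b_i}\le\sum\frac{a_i^2}{b_i},\qquad \int\frac{(u*\mu)^2}{g*\bar\mu}\le\|\mu\|^2\int\frac{u^2}{g}. \tag{5.1}$$

Put $\mathcal D=\mathcal C-\mathcal C$ and

$$\|h\|_\nu^2=\inf_{f\in\mathcal C}\int\frac{(h*\nu)^2}{f*\nu},\qquad \omega_\nu(\eta)=\sup\{T(h):\ h\in\mathcal D,\ \|h\|_\nu\le\eta\}.$$

The subscript 0 again refers to $\varepsilon=0$. The class $\mathcal C$ is convex and is closed under convolution with probability measures. Together with (5.1), this gives for $h\in\mathcal D$

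$$h*\mu\in\|\mu\|\mathcal D,\qquad \|h*\mu\|_\nu\le\|\mu\|\,\|h\|_\nu,\qquad \|h*\nu\|_1^2\le\|h\|_\nu^2\le2\|h*\nu\|_1. \tag{5.2}$$

For the last inequality, write $h=f_1-f_2$ and take $f=(f_1+f_2)/2$. Since $\mathcal D$ is convex and symmetric,

$$\omega_\nu(M\eta)\le M\omega_\nu(\eta)\ \ (M\ge1),\qquad |T(h)|\le M\omega_\nu(\|h\|_\nu/M)\ \ (h\in M\mathcal D,\ M>0). \tag{5.3}$$

In particular $\omega_\nu(\eta)\ge(\eta/2)\sup_{\mathcal D}T$ for $\eta\le2$.

Let $p_b(x)=b/(\pi(b^2+x^2))$ be the Cauchy density. We use $p_b*p_{b'}=p_{b+b'}$, the bound $|p_b^{(l)}|\lesssim b^{-l}p_b$, and

$$\frac b{b'}p_{b'}\le p_b\le\frac{b'}b p_{b'}\ \ (b\le b'),\qquad p_b(x+y)\le2(1+y^2/b^2)\,p_b(x). \tag{5.4}$$

We also use the elementary fact that $[u]\le2M$ if $\|u^{(l)}\|_\infty\le M\delta^{s-l}$ for $l=m,m+1$.

Fix a dilated Fejér density $f_*$ with $[f_*]\le B/2$, $f_*\le B'/2$ and spectrum in $[-5,5]$. Since $f_**K_\delta=f_*$,

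$$a(\delta)\le\sup_{h\in\mathcal D}|T(h-h*K_\delta)|\le2a(\delta). \tag{5.5}$$

**Lemma 5.1**:

(a) If $F\ge0$ and $[F],\ \sup F,\ \int F\le M$, then $F\lesssim Mf$ for some $f\in\mathcal C$. If also $|u|\le F$ and $[u]\le M$, then $u-(\int u)f_*\in CM\mathcal D$.

(b) If $u\in L^1$ has spectrum in $[-10/\delta,10/\delta]$ and $\int u=0$, then $u\in CM\mathcal D$, where $M=\max(\delta^{-s}\|u\|_\infty,\|u\|_1)\lesssim\delta^{-s-1}\|u\|_1$.

(c) If $f\in\mathcal C$ and $\int_If\lesssim|I|^{s+1}$ for an interval $I$, then $f\lesssim|I|^s$ on $I$.

**Proof:** (a) For small $c$, both $f=cF/M+(1-c\int F/M)f_*$ and $f+c(u-(\int u)f_*)/M$ lie in $\mathcal C$.

(b) Since $u=u*K_{\delta/2}$, we have $|u|\lesssim|u|*p_\delta$. The $l$th derivatives of $u$ and of $|u|*p_\delta$ are $O(M\delta^{s-l})$. Apply (a).

(c) On $I$, the function $f$ is within $O(|I|^s)$ of a polynomial of degree at most $m$. The supremum of such a polynomial on $I$ is at most a constant times its mean absolute value. ∎

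**Lemma 5.2**: $R_\nu(n)\asymp\omega_\nu(n^{-1/2})$, with absolute constants.

**Proof:** Let $h=f_1-f_2\in\mathcal D$ have $\|h\|_\nu^2\le1/n$, and choose $f\in\mathcal C$ with $\int(h*\nu)^2/(f*\nu)\le2/n$. After convolution with $\nu$, the densities $(f+f_1)/2$ and $(f+f_2)/2$ have $\chi^2$ distance at most $1/n$. Their $n$-fold products have $\chi^2$ distance at most $e-1$, and the two-point bound gives $R_\nu(n)\gtrsim|T(h)|$.

For the converse we use a theorem of Le Cam (1986, Chapter 16). Suppose that two convex sets of densities satisfy $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2\ge x$ for all $g$ in the first and $g'$ in the second. Then some test between them, based on $n$ observations, has both error probabilities at most $e^{-nx/2}$.

Put $b=\omega_\nu(n^{-1/2})$ and consider the finitely many nonempty sets $A_i=\{f\in\mathcal C: ib\le T(f)<(i+1)b\}$. Let $f\in A_i$ and $f'\in A_{i'}$, with $|i-i'|=l+1\ge2$. By (5.3),

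$$l^2/n\le\|f-f'\|_\nu^2\le4H^2(f*\nu,f'*\nu).$$

So $A_i$ and $A_{i'}$ can be tested with errors at most $e^{-l^2/8}$. Following Birgé (2006), let $d(i)$ be the largest $|i-i'|$ for which the test prefers $i'$ to $i$, or 0 if there is none. Let $\hat\imath$ minimize $d$. Then $|\hat\imath-i|\le\max(1,d(i))$ for every $i$. For $f\in A_i$ we have $E_f\,d(i)^2\le2\sum_l(l+1)^2e^{-l^2/8}$. The estimator $\hat\imath b$ therefore has root mean square error $O(b)$. ∎

**Lemma 5.3**: Let $\nu$ have order $\beta$.

(a) Let $\theta$ be real, even and smooth, with compact support not containing 0. Then $\theta(\delta t)\phi(t)^{\pm1}$ is the Fourier transform of a function with $L^1$ norm $O(\delta^{\pm\beta})$. Also $\hat K/\phi$ is the transform of an integrable function.

(b) For each $w$ there is a point $x_w$ with $\nu([x_w-w,x_w+w])\gtrsim w^\beta$.

(c) $\|\nu-\nu*K_\delta\|\lesssim\delta^\beta$. Moreover, for each $\delta$ there are probability measures $\mu_w$ with
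$$\nu*p_\delta\lesssim\sum_{\delta\le w\le1}w^\beta\,\mu_w*p_w.$$

(d) Let $\beta>0$ and let $N>\beta$ be an integer. Let $L$ be smooth and supported in $[-1,1]$, with $\int L=1$ and with vanishing moments of orders $1,\dots,N-1$. Then $\|\nu-\nu*L_\delta\|\lesssim\delta^\beta$, where $L_\delta=\delta^{-1}L(\cdot/\delta)$.

**Proof:** (a) For small $\delta$, the function $\theta(t)\phi(t/\delta)^{\pm1}$ and its derivative are $O(\delta^{\pm\beta})$. Use $\|u\|_1\lesssim\|\hat u\|_2+\|\hat u'\|_2$ and rescale. The finitely many remaining $\delta$, and $\hat K/\phi$, are covered by Wiener's lemma, because $\phi$ has no zeros.

(b) Let $\hat u(t)=\theta(wt)\phi(t)$, with $\theta\not\equiv0$ as in (a). Then $\|u\|_2^2\gtrsim w^{2\beta-1}$ and $\|u\|_1\lesssim w^\beta$, so $\|u\|_\infty\gtrsim w^{\beta-1}$. On the other hand, $u$ is the convolution of $\nu$ with a Schwartz kernel at scale $w$. Hence $\|u\|_\infty\lesssim w^{-1}\sup_x\nu([x-w,x+w])$.

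(c) Put $\nu^1=\nu*K_1$ and $\nu^w=\nu*(K_w-K_{2w})$ for $w<1$. By (a), $\|\nu^w\|\lesssim w^\beta$. The first claim is trivial for $\beta=0$, and for $\beta>0$ it follows from $\nu-\nu*K_\delta=\sum_{w<\delta}\nu^w$. Since $\nu^w=\nu^w*K_{w/2}$,

$$\nu\lesssim|\nu-\nu*K_\delta|+\sum_{\delta\le w\le1}|\nu^w|*p_w .$$

Convolve with $p_\delta$ and use $p_{w+\delta}\le2p_w$.

(d) Taylor's formula and Bernstein's inequality give $\|\nu^w-\nu^w*L_\delta\|\lesssim w^\beta\min(1,(\delta/w)^N)$. Sum over $w$. ∎

### Proof of Theorem 1

Under E), apply the computation of Lemma 5.3(a) to $\theta(t)=\hat K(t)-\hat K(2t)$ and sum over scales. This shows that $\|\nu-\nu*K_\delta\|\lesssim\exp(-c_1\delta^{-\gamma})$. It also shows that $\hat K(\delta t)/\phi(t)$ is the transform of a function with $L^1$ norm $\lesssim\exp(c_2\delta^{-\gamma})$. Here $c_1,c_2>0$.

Let $h\in\mathcal D$. By (5.2), $h-h*K_\delta$ lies in $C\mathcal D$ and satisfies $\|h-h*K_\delta\|_\nu^2\lesssim\|\nu-\nu*K_\delta\|$. Hence, for any error law,

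$$a(\delta)\lesssim\omega_\nu\big(\|\nu-\nu*K_\delta\|^{1/2}\big). \tag{5.6}$$

By Lemma 5.2, $R_\nu(n)=O((\log n)^{-r})$ therefore implies $a(\delta)=O(\delta^{r\gamma})$.

Conversely, $\|h*K_\delta\|_1\lesssim\exp(c_2\delta^{-\gamma})\|h*\nu\|_1$. So (5.2), (5.5) and Lemma 5.1(b) give

$$\omega_\nu(n^{-1/2})\lesssim a(\delta)+\delta^{-s-1}\exp(c_2\delta^{-\gamma})\,n^{-1/2}.$$

Take the smallest $\delta$ with $c_2\delta^{-\gamma}\le\frac14\log n$. ∎

### Proof of Theorem 2

Put $\eta=n^{-1/2}$ and $\kappa=\sqrt{k/n}$. Let $d$ be the power of 2 with $d\le k^{-1/(2s+1)}<2d$, so that $\eta d^{-s-1/2}\asymp\kappa$. Take $h\in\mathcal D$ with $\|h\|_0\le\eta$, and $f\in\mathcal C$ with $\int h^2/f\le2\eta^2$. Let $\Pi$ be the measure with density $f+\eta^{-2}h^2/f$. Its mass is at most 3.

*Step 1: the local scale.* Call an interval $J$ heavy if $0<|J|\le1$ and $\Pi(J)\ge|J|^{s+1}$. Define

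$$\sigma(x)=\sup_{J\text{ heavy}}\big(|J|-\operatorname{dist}(x,J)/10\big)_+ .$$

This function is at most 1, is Lipschitz with constant $1/10$, and is positive wherever $f$ is.

By Vitali's covering lemma there are disjoint heavy intervals $J_i$ such that every heavy $J$ meets some $J_i$ with $|J|\le2|J_i|$. Thus $\sigma(x)\le\sup_i2|J_i|\,1\{\operatorname{dist}(x,J_i)\le22|J_i|\}$, and

$$\int\sigma^s\lesssim\sum|J_i|^{s+1}\le3.$$

Let $I$ run over the maximal dyadic intervals with $|I|\le\inf_I\sigma$. They partition $\{\sigma>0\}$, so $h=\sum h1_I$ almost everywhere, and $\sum|I|^{s+1}\le\int\sigma^s\lesssim1$. The parent of $I$ contains a point where $\sigma<2|I|$. Therefore

$$0.8|I|\le\sigma\le2.4|I|\quad\text{on the concentric dilate }5I.$$

It follows that the intervals $5I$ have bounded overlap and that none of them is heavy. Since $\Pi(\mathbb R)\le3$, this gives $\Pi(I)\le3(5|I|)^{s+1}$, whether or not $5|I|\le1$. By Lemma 5.1(c), $f\lesssim|I|^s$ on $I$, and so

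$$\int_Ih^2\lesssim\eta^2|I|^s\,\Pi(I)\lesssim\eta^2|I|^{2s+1}. \tag{5.7}$$

*Step 2: the smooth part.* With $L$ as in Lemma 5.3(d), put

$$v_I=(h1_I)*L_{d|I|},\qquad v=\sum v_I .$$

The function $v_I$ vanishes outside $3I$. By (5.7) and Cauchy–Schwarz,

$$\|v_I^{(l)}\|_\infty\lesssim\eta|I|^{s+1/2}(d|I|)^{-l-1/2}\lesssim\kappa\,(d|I|)^{s-l},\qquad 0\le l\le m+1.$$

Choose smooth $F_I\ge0$, equal to $|I|^s$ on $3I$ and zero outside $5I$, with $\|F_I^{(l)}\|_\infty\lesssim|I|^{s-l}$. Put $F=\sum F_I$.

The overlap is bounded, and only finitely many $I$ exceed any given length. Hence both series converge uniformly, with their first $m$ derivatives. At any two points only boundedly many terms contribute. So $[F],\ \sup F,\ \int F\lesssim1$, while $[v]\lesssim\kappa$ and $|v|\lesssim\kappa F$. Also $\int v=\int h=0$.

Lemma 5.1(a) now gives $v\in C\kappa\mathcal D$, and $F\lesssim\tilde f$ for some $\tilde f\in\mathcal C$. By (5.1) and (5.7),

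$$\|v\|_0^2\lesssim\sum_I\int\frac{v_I^2}{F_I}\lesssim\sum_I|I|^{-s}\int_Ih^2\lesssim\eta^2 .$$

Since $\eta/\kappa=k^{-1/2}$, (5.3) yields

$$|T(v)|\lesssim\kappa\,\omega_0(k^{-1/2}). \tag{5.8}$$

*Step 3: the remainder.* Let $U_w$ be the union of the intervals $I$ of length $w$, and let $\zeta_w=\nu-\nu*L_{dw}$. Then

$$(h-v)*\nu=\sum_w(h1_{U_w})*\zeta_w,\qquad\|\zeta_w\|\lesssim(dw)^\beta .$$

The function

$$G=(1-2^{-\beta})\sum_ww^\beta\,(\tilde f*\bar\zeta_w)(\cdot+x_w)$$

is the convolution of $\tilde f$ with a probability measure, so it lies in $\mathcal C$. By Lemma 5.3(b), $(\tilde f*\nu)(x+x_w)\gtrsim w^{s+\beta}$ for $x\in U_w$. Thus $G*\nu\gtrsim\sum_ww^{s+2\beta}\,1_{U_w}*\bar\zeta_w$. Both parts of (5.1), followed by (5.7), give

$$\|h-v\|_\nu^2\lesssim\sum_w\frac{(dw)^{2\beta}}{w^{s+2\beta}}\int_{U_w}h^2\lesssim\eta^2d^{2\beta}\sum_w\Pi(U_w)\lesssim\eta^2d^{2\beta}.$$

Since $h-v\in C\mathcal D$, we get $|T(h-v)|\lesssim\omega_\nu(\eta d^\beta)$. Add (5.8), take the supremum over $h$, and apply Lemma 5.2. This proves (3.1).

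For (3.2), take $k=\lceil c_0n\rceil$. The first term on the right of (3.1) is $O((k/n)^{1/2-r}n^{-r})$. For small $c_0$ and large $n$ it is at most $R_0(n)/2$. Hence $R_\nu\gtrsim n^{-r}$ at a sample size of order $n^{(2s+2\beta+1)/(2s+1)}$. Since $R_\nu$ is nonincreasing, (3.2) follows. ∎

Theorems 3–5 need two more lemmas. Let $\psi$ be the Meyer wavelet (Meyer, 1992). It is a real Schwartz function with spectrum in $2\pi/3\le|t|\le8\pi/3$, and the functions $2^{j/2}\psi(2^jx-k)$, $j,k\in\mathbb Z$, form an orthonormal basis of $L^2$.

A *block at scale* $\delta$ is a function $u=\sum_kc_k\psi(\cdot/\delta-k)$ with $\sum|c_k|<\infty$. Its size is

$$|u|_*=\max\Big(\delta^{-s}\sup_k|c_k|,\ \delta\sum_k|c_k|\Big).$$

By Lemma 5.1(b), $u\in C|u|_*\mathcal D$. The block of a function $h$ at scale $\delta$ has the coefficients

$$c_k^\delta(h)=\delta^{-1}\int h(x)\psi(x/\delta-k)\,dx.$$

All moments of $\psi$ vanish, so by Taylor's formula the blocks of members of $\mathcal C$ have size $O(1)$.

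For $\delta\le w\le1$ define

$$Q_w(u)=\inf_{f\in\mathcal C}\sum_k\frac{\delta c_k^2}{(f*p_w)(k\delta)},\qquad E_w(u)=Q_w(u)+(\delta/w)^{2s+1}|u|_*^2 .$$

We claim that

$$\Big(\delta\sum|c_k|\Big)^2\lesssim Q_w(u),\qquad (\delta/w)^{2s+1}|u|_*^2\le E_w(u)\lesssim(w/\delta)|u|_*^2 . \tag{5.9}$$

The first bound follows from Cauchy–Schwarz and $\delta\sum_k(f*p_w)(k\delta)\lesssim1$. For the last one, apply Lemma 5.1(a) to $F=\delta\sum|c_k|p_\delta(\cdot-k\delta)$, with $M\asymp|u|_*$. Since $(F*p_\delta)(k\delta)\gtrsim|c_k|$, we get $Q_\delta(u)\lesssim|u|_*^2$. Finally $Q_w\le(w/\delta)Q_\delta$ by (5.4).

**Lemma 5.4**: Let $\nu$ have order $\beta$.

(a) Every block $u$ at scale $\delta$ satisfies $\|u\|_\nu^2\lesssim(\delta^2/w)^\beta Q_w(u)$ for all $w\in[\delta,1]$.

(b) Let $h\in L^1$ have $\|h\|_\nu\le\eta$, and let $\delta=2^{-j}$. By partitioning its coefficients, the block of $h$ at scale $\delta$ can be split into at most $(j+1)^2$ blocks $u$, each of which has some $w\in[\delta,1]$ with

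$$(\delta^2/w)^\beta E_w(u)\lesssim(j+1)\eta^2 .$$

**Proof:** Take $\theta$ as in Lemma 5.3(a), equal to 1 on the spectrum of $\psi$.

(a) Let $f\in\mathcal C$ and $W=f*p_w$. From $u(x)^2\lesssim\sum c_k^2|\psi(x/\delta-k)|$ and (5.4),

$$\int u^2/W\lesssim\sum\delta c_k^2/W(k\delta).$$

We have $u*\nu=u*\zeta$, where $\hat\zeta(t)=\theta(\delta t)\phi(t)$ and $\|\zeta\|\lesssim\delta^\beta$. The density $G=(W*\bar\zeta)(\cdot+x_w)$ lies in $\mathcal C$. Lemma 5.3(b) and (5.4) give $(\nu*p_w)(\cdot+x_w)\gtrsim w^\beta p_w$, so $G*\nu\gtrsim w^\beta W*\bar\zeta$. Apply (5.1) and take the infimum over $f$.

(b) Now let $\hat\zeta(t)=\theta(\delta t)/\phi(t)$. The function $h_1=h*\nu*\zeta$ has the same coefficients $c_k$ at scale $\delta$ as $h$. By (5.1), there is a density $g=f*\nu$ with $f\in\mathcal C$ and $\int h_1^2/g\lesssim\delta^{-2\beta}\eta^2$. Cauchy–Schwarz gives

$$\delta c_k^2\lesssim(g*p_\delta)(k\delta)\int\frac{h_1(x)^2}{g(x)}\,|\psi(x/\delta-k)|\,dx .$$

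Hence $\sum_k\delta c_k^2/(g*p_\delta)(k\delta)\lesssim\delta^{-2\beta}\eta^2$.

By Lemma 5.3(c), $g*p_\delta\lesssim\sum_{\delta\le w\le1}w^\beta f_w*p_w$ with $f_w\in\mathcal C$. Sort the indices $k$ into $j+1$ classes, according to which term of this sum is largest at $k\delta$. Fix the class that belongs to the term $w_0$, and put $W=f_{w_0}*p_{w_0}\in\mathcal C$. Summing over this class only,

$$V:=\sum\frac{\delta c_k^2}{W(k\delta)}\lesssim(j+1)(w_0/\delta^2)^\beta\eta^2 . \tag{5.10}$$

We may assume $V>0$, and we split the class once more. Let $\Pi$ be the measure $W\,dx$ plus a mass $\delta c_k^2/(VW(k\delta))$ at $k\delta$ for each $k$ in the class. Its total mass is 2. Let $w(k)$ be the largest $w\in[w_0,1]$ for which the dyadic interval of length $w$ containing $k\delta$ has $\Pi$-mass at least $w^{s+1}$. Put $w(k)=w_0$ if there is no such $w$.

The dyadic interval of length $w(k)$ containing $k\delta$ has mass at most $(2w(k))^{s+1}$. This follows from maximality if $w(k)<1$, and from the total mass otherwise. So $W(k\delta)\lesssim w(k)^s$ by Lemma 5.1(c). The same mass bound applies to the atom at $k\delta$, whence

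$$\delta c_k^2\lesssim V\,w(k)^{2s+1}. \tag{5.11}$$

Let $u$ keep the coefficients of the class with $w(k)=w$. We claim that $Q_w(u)\lesssim V$. This is clear if $w=w_0$. If $w>w_0$, the points $k\delta$ concerned lie in at most $2w^{-s-1}$ dyadic intervals of length $w$, with centers $y_i$. Apply Lemma 5.1(a), with $M\asymp1$, to $F=w^{s+1}\sum_ip_w(\cdot-y_i)$. It gives $\tilde f\in\mathcal C$ with $\tilde f*p_w\gtrsim w^s\gtrsim W$ at those points, which proves the claim.

By the claim, (5.9) and (5.11), $|u|_*^2\lesssim(w/\delta)^{2s+1}V$. Hence $E_w(u)\lesssim V$. Since $w\ge w_0$, (5.10) finishes the proof. ∎

Let $S\subset\mathbb R^3$ be the set of all finite limits

$$(\lambda,y,e)=\lim\frac{\big(\log|T(u)|,\ \log w,\ \log E_w(u)\big)}{\log\delta}$$

along sequences in which $\delta\to0$, $\delta\le w\le1$, and $u$ is a block of size 1 at scale $\delta$. The set $S$ does not depend on the error. By (5.9), on $S$

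$$0\le y\le1,\qquad -(1-y)\le e\le(2s+1)(1-y). \tag{5.12}$$

**Lemma 5.5**: Suppose that $0<\tau\le\infty$. Then $\tau=\inf_S\lambda$, with $\inf\emptyset=\infty$. For every error of order $\beta$,

$$\rho_\nu=\max\Big\{2,\ \sup_S\frac{e+(2-y)\beta}{\lambda}\Big\}. \tag{5.13}$$

**Proof:** A block $u$ at scale $\delta\le1/8$ has $u*K_{8\delta}=0$. By (5.5), $|T(u)|\lesssim a(8\delta)|u|_*$. So $\lambda\ge\tau$ on $S$.

Let $h\in\mathcal D$ and $\delta'<\delta_0$. The function $h*(K_{\delta'}-K_{\delta_0})$ lies in $C\mathcal D$ and has spectrum in $5/\delta_0\le|t|\le10/\delta'$. It is therefore the sum of its blocks at finitely many scales $\delta\le\delta_0$, each of size $O(1)$. Since $a(\delta')\to0$,

$$T(h-h*K_{\delta_0})=\lim_{\delta'\to0}T\big(h*(K_{\delta'}-K_{\delta_0})\big). \tag{5.14}$$

If $0<\lambda_0<\inf_S\lambda$, then $|T(u)|\lesssim\delta^{\lambda_0}|u|_*$ for all blocks. Otherwise a subsequence of counterexamples would give a point of $S$ with $\lambda\le\lambda_0$. Summing over scales in (5.14) gives $a(\delta_0)\lesssim\delta_0^{\lambda_0}$. Hence $\tau=\inf_S\lambda$.

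Let $q_*$ be the right side of (5.13). It is finite by (5.12). By Lemma 5.2, $R_\nu(n)=O(n^{-1/q})$ is equivalent to $\omega_\nu(\eta)\lesssim\eta^{2/q}$. If this holds, then $q\ge2$. Moreover, (5.3) and Lemma 5.4(a) give $|T(u)|^q\lesssim(\delta^2/w)^\beta E_w(u)$ for blocks of size 1. Thus $q\lambda\ge e+(2-y)\beta$ on $S$, and $q\ge q_*$.

Conversely, let $q>q_*$ and $0<\kappa<(q-q_*)\tau$. We claim that all blocks of size 1 satisfy

$$|T(u)|^q\lesssim\delta^\kappa(\delta^2/w)^\beta E_w(u). \tag{5.15}$$

The left side is bounded, and the right side is at least $\delta^{\kappa+2\beta+2s+1}$. So along a sequence where their ratio tends to infinity, $\delta\to0$ and $\log|T(u)|/\log\delta$ stays bounded. A subsequence then gives a point of $S$ with $q\lambda\le\kappa+e+(2-y)\beta\le\kappa+q_*\lambda$. This contradicts $\lambda\ge\tau$, and the claim follows. Since $q\ge2$, homogeneity extends (5.15) to blocks of size $O(1)$.

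Now let $h\in\mathcal D$ have $\|h\|_\nu\le\eta\le1$. Apply Lemma 5.4(b) to $h*(K_{\delta'}-K_1)$, whose $\nu$-norm is $O(\eta)$ by (5.2). From (5.14) and (5.15),

$$|T(h-h*K_1)|\lesssim\sum_{j\ge0}(j+1)^2\big(2^{-j\kappa}(j+1)\eta^2\big)^{1/q}\lesssim\eta^{2/q}.$$

By Lemmas 5.1(b) and 5.3(a), $|T(h*K_1)|\lesssim\|h*K_1\|_1\lesssim\|h*\nu\|_1\le\eta$. Hence $\omega_\nu(\eta)\lesssim\eta^{2/q}$. ∎

### Proof of Theorem 3

If $\tau=\infty$, then $S$ is empty and $\rho_\nu=2$. If $\beta>0$, then (5.6) and Lemma 5.3(c) give $a(\delta)\lesssim\omega_\nu(\delta^{\beta/2})$. So $\rho_\nu<\infty$ forces $\tau>0$. This settles the two extreme cases.

Let $0<\tau<\infty$. By (5.13), $\rho_\nu$ depends only on $\beta$ and is a convex function of it.

By (5.12), $e\le(2-y)(s+1/2)$ on $S$. Thus each function $(e+(2-y)\beta)/(2s+2\beta+1)$ is nondecreasing in $\beta$. When $\rho(\beta)>2$, the maximum in (5.13) is the supremum over $S$, and P2) follows.

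Take a sequence that defines a point $(\lambda,y,e)$ of $S$. Replace $w$ first by $\delta$ and then by 1, and pass to subsequences. By (5.12), $S$ contains $(\lambda,1,0)$ and a point $(\lambda,0,e')$ with $e'\ge-1$. Since $\inf_S\lambda=\tau$, this proves P3). Also (5.12) and (5.13) give $\rho(\beta)\le\max\{2,(2s+2\beta+1)/\tau\}$. Together with P3), this yields the limit in P1).

Finally, let $T$ be local. Take a smooth $\chi\ge0$, equal to 1 on $[-A,A]$ and zero outside $[-A-1,A+1]$. Split each block $u$ of the sequence above as $u_1+u_2$, where $u_1$ keeps the coefficients with $|k\delta|\le A+2$.

The function $\chi u_2$ and its derivatives are $O(\delta^N)$ for every $N$. Lemma 5.1(a), with $F$ a multiple of $\delta^N\chi$, gives $T(u_2)=T(\chi u_2)=O(\delta^N)$. So $|T(u_1)|=\delta^{\lambda+o(1)}$.

Taking $f=f_*$ shows that $Q_1(u_1)\lesssim\delta^{2s}$. By Lemma 5.4(a), $\|u_1\|_\nu^2\lesssim\delta^{2s+2\beta}$. Since $u_1\in C\mathcal D$, the bound $\omega_\nu(\eta)\lesssim\eta^{2/q}$ forces $q\lambda\ge2s+2\beta$. Taking the infimum over $\lambda$ proves P3′). ∎

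### Proof of Theorem 4

*Step 1: tangent lines.* List the positive rationals at which $\rho>2$ as $\beta_1,\beta_2,\dots$. By P2) and P1), the right derivative of $\rho$ at $\beta_i$ lies between $2\rho(\beta_i)/(2s+2\beta_i+1)$ and $2/\tau$. Write the right tangent there as $(2\beta+z_i)/\lambda_i$, so that $z_i=\lambda_i\rho(\beta_i)-2\beta_i$. The two derivative bounds and P3) give

$$\lambda_i\ge\tau,\qquad-1\le z_i\le2s+1.$$

Under P3′) we have $z_i\ge2s$.

Each tangent lies below $\rho$. If $\rho(\beta)>2$ and $\beta_i>\beta$, the $i$th tangent has value at least $\rho(\beta)-2(\beta_i-\beta)/\tau$ at $\beta$, and such $\beta_i$ come arbitrarily close to $\beta$. Using P3) once more, we obtain

$$\rho(\beta)=\max\Big\{2,\ \sup_i\frac{2\beta+z_i}{\lambda_i}\Big\},\qquad \max(\beta,2\beta+z_i)\le\lambda_i\rho(\beta). \tag{5.16}$$

*Step 2: the functional.* To the scale $\delta=2^{-j}$, $j\ge1$, attach the pair $(\lambda,z)=(\lambda_i,z_i)$, where $2^{i-1}$ is the largest power of 2 dividing $j$. The scales with a given $i$ form a geometric sequence. Let $\Lambda=\{b,2b,\dots,Mb\}$, where

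$$(M,b)=\begin{cases}(\lfloor\delta^{z-2s-1}\rfloor,\ 1),&2s\le z\le2s+1,\\ (\lfloor\delta^{z/2-s-1}\rfloor,\ 1),&0\le z<2s,\\ (\lfloor\delta^{-s-1}\rfloor,\ \lceil\delta^z\rceil),&-1\le z<0.\end{cases}$$

Put $\ell=\max(1,Mb\delta)$. In all three cases $M\le\delta^{-s-1}$ and $\delta^{2s+1}M\ell\asymp\delta^z$, with absolute constants. Define

$$T=\sum_{\delta<1}T_\delta,\qquad T_\delta(f)=\frac{\delta^{\lambda-s}}M\sum_{k\in\Lambda}c_k^\delta(f).$$

On $\mathcal C$ we have $|T_\delta|\lesssim\delta^\tau$, so $T$ is bounded. Only scales $\delta\le\delta_0$ contribute to $T(f-f*K_{\delta_0})$. Hence $a(\delta_0)\lesssim\delta_0^\tau$, and Lemma 5.5 applies. By orthogonality, $T=T_\delta$ on blocks at scale $\delta$.

*Step 3: lower bound on the risk.* The block $u=\delta^s\sum_{k\in\Lambda}\psi(\cdot/\delta-k)$ has size 1, and $T(u)=\delta^\lambda$. The density $f=f_**p_\ell$ satisfies $f*p_1\gtrsim1/\ell$ on $[0,\ell]$. Hence

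$$Q_1(u)\lesssim\delta^{2s+1}M\ell\asymp\delta^z,\qquad \|u\|_\nu^2\lesssim\delta^{2\beta+z}.$$

For fixed $i$ this holds along a geometric sequence of scales. By Lemma 5.2, $R_\nu(n)\ge c_i\,n^{-\lambda_i/(2\beta+z_i)}$ for all $n$, whenever $2\beta+z_i>0$. Also $R_\nu(n)\gtrsim n^{-1/2}$. By (5.16), $R_\nu(n)\ge n^{-1/\rho(\beta)-o(1)}$.

*Step 4: upper bound on the risk.* Let $u$ be any block of size 1 at scale $\delta$, and let $\delta\le w\le1$. Then $|T(u)|\le\delta^\lambda$. By Cauchy–Schwarz,

$$T(u)^2\le\frac{\delta^{2\lambda}Q_w(u)}{\delta^{2s+1}M^2}\ \sup_{f\in\mathcal C}\sum_{k\in\Lambda}(f*p_w)(k\delta).$$

The density $f$ is bounded and the points $k\delta$ have spacing $b\delta$. So the supremum is $\lesssim\min\{M,\ 1/w+1/(b\delta)\}$, which is $\lesssim M/\ell$ when $b=1$. Therefore

$$T(u)^2\lesssim\begin{cases}\delta^{2\lambda-z}Q_w(u),&z\ge0,\\ \delta^{2\lambda}(\delta/w+\delta^{-z})\,Q_w(u),&z<0.\end{cases} \tag{5.17}$$

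Now $(w/\delta^2)^\beta\le\delta^{-2\beta}$ and $(w/\delta^2)^\beta(\delta/w)\le\max(\delta^{-\beta},\delta^{1-2\beta})$. Since $z\ge-1$, (5.17) implies

$$T(u)^2\lesssim\delta^{2\lambda-\max(\beta,2\beta+z)}\,(\delta^2/w)^\beta E_w(u).$$

Let $q=\rho(\beta)$. Multiply by $|T(u)|^{q-2}\le\delta^{\lambda(q-2)}$ and use (5.16). This gives

$$|T(u)|^q\lesssim(\delta^2/w)^\beta E_w(u),$$

with a constant that does not depend on the scale. By (5.13), $\rho_\nu\le\rho(\beta)$. With Step 3, $R_\nu(n)=n^{-1/\rho(\beta)+o(1)}$. Theorem 3 then identifies the bias order as $\tau$.

*Step 5: the local case.* Under P3′), every $z_i$ is at least $2s$, so all points $k\delta$ with $k\in\Lambda$ lie in $[0,1]$. Take a smooth, compactly supported $\chi$ that equals 1 on $[-1,2]$, and put $\tilde T(f)=\sum T_\delta(\chi f)$. This functional is local. We have $T(f)-\tilde T(f)=\int fG$, where

$$G=(1-\chi)\sum_{\delta<1}\frac{\delta^{\lambda-s-1}}M\sum_{k\in\Lambda}\psi(\cdot/\delta-k).$$

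Because $\psi$ decays rapidly, $G$ and all its derivatives are bounded. So $T-\tilde T$ has kernel bias $O(\delta^N)$ for every $N$. By Theorem 3 and Lemma 5.2, its modulus is at most $\eta^{1-o(1)}$, and the moduli of $T$ and $\tilde T$ differ by no more than this.

Thus $\tilde T$ has the required rate wherever $\rho(\beta)>2$. In particular it is not constant, so its risk is $\gtrsim n^{-1/2}$, and it also has the required rate where $\rho(\beta)=2$. Its bias order is $\tau$, again by Theorem 3. ∎

### Proof of Theorem 5

The function $g=\operatorname{dist}(\cdot,\mathbb Z)$ is Lipschitz, so $a(\delta)\lesssim\delta$ and $\tau\ge1$. Let $\Psi$ be the Schwartz function with $\Psi''=\psi$. The distribution $g''$ has a mass $2(-1)^l$ at each point $l/2$, $l\in\mathbb Z$. So for real $y$,

$$T\big(\psi(\cdot/\delta-y)\big)=2\delta^2\sum_{l\in\mathbb Z}(-1)^l\,\Psi\Big(\frac l{2\delta}-y\Big). \tag{5.18}$$

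Choose $y_0$ with $\Psi(-y_0)\neq0$, let $M=\lfloor\delta^{-s-1}\rfloor$, and put

$$u=\delta^s\sum_{i=1}^M\psi(\cdot/\delta-i/\delta-y_0).$$

This is a translate of a block of size 1. Hence $u\in C\mathcal D$ and $u*K_{8\delta}=0$. By (5.18), $|T(u)|\asymp\delta$ for small $\delta$. So $\tau=1$, and Theorem 3 gives $\rho(\beta)\ge\max(2,2\beta-1)$.

For the converse, (5.18) gives, for $\delta\le1/2$,

$$|T(\psi(\cdot/\delta-k))|\lesssim\delta^2\big(1+\operatorname{dist}(k,(2\delta)^{-1}\mathbb Z)\big)^{-2}.$$

Over each residue class of $k$ modulo $(2\delta)^{-1}$, the sum of $(f*p_w)(k\delta)$ is $O(1/w)$. For blocks $u$ of size 1 we therefore have $|T(u)|\lesssim\delta$ and, by Cauchy–Schwarz,

$$T(u)^2\lesssim\delta^2(\delta/w)\,Q_w(u).$$

This implies (5.17) with $(\lambda,z)=(1,-1)$. Step 4 above, with $q=\max(2,\beta,2\beta-1)=\max(2,2\beta-1)$, now gives $\rho(\beta)\le q$. ∎
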